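# A Simple Proof of the Mean-to-Standard-Deviation Criterion for Large, Close Elections with False Names

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $n$ participants in a two-alternative election casts an i.i.d. random number of votes, and that the true majority's lead tends to infinity but is $O(\sqrt n)$. Waggoner, Xia, and Conitzer showed that, of two vote distributions with finite third moments and positive variances, the one with the larger ratio of mean to standard deviation is eventually more likely to elect the majority's choice. Their proof rests on the Berry–Esseen theorem. We give a short proof that uses only symmetry, one elementary identity, and the ordinary Central Limit Theorem. It also weakens the third-moment assumption to finite variance.

## Introduction

In an online election, one person can often vote under several names. Such behavior is studied in distributed systems (Douceur 2002) and in mechanism design (Yokoo, Sakurai, and Matsubara 2004), and voting rules that remove every incentive for it are severely limited (Conitzer 2008). A designer must therefore usually choose among imperfect defenses.

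Waggoner, Xia, and Conitzer (2012) describe a defense by the distribution of the number of votes that one participant casts under it. Their main theorem (their Theorem 1) ranks these distributions, in large and close elections, by the ratio of mean to standard deviation.

The difficulty is that the probabilities being compared are very close. With $n$ participants and a lead of $d$, they differ by an amount of order $d/\sqrt n$, and $d$ may grow arbitrarily slowly. The $o(1)$ error in the Central Limit Theorem is too coarse to detect this difference. The original proof, the only earlier one we know, therefore invokes the $O(1/\sqrt n)$ bound of the Berry–Esseen theorem. The deduction from that bound is brief, but the bound itself takes real work. Vershynin (2026) presents two streamlined proofs of it. One uses Fourier analysis and a smoothing inequality; the other, following Bolthausen (1984), uses smoothing, estimates for Stein's equation, and induction.

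**Our contributions.** We prove the theorem for all vote distributions of finite, positive variance, without using or proving any rate of convergence in the Central Limit Theorem. We first pair off opposing participants. The net vote of the pairs is symmetric, so we only need the probability that it falls in a certain window next to zero. We then perturb this net vote by a fixed random variable, chosen so that every point probability becomes a truncated mean divided by the standard deviation. The Central Limit Theorem evaluates truncated means, and the perturbation barely moves the window.

The perturbation is not new. It is the *zero-bias transformation* of Goldstein and Reinert (1997), in the integer form of Goldstein and Xia (2006), and we prove the case we need as Lemma 1. Bounding the probability of a short interval with an identity of this kind goes back to Stein's concentration-inequality method (see Ho and Chen 1978). Our estimate (1) could also be derived from Gnedenko's local limit theorem (see Durrett 1991), which we do not use. What we add is the observation that, after pairing, the zero-bias identity makes these quantitative and local limit theorems unnecessary.

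## Preliminaries

Alternatives $A$ and $B$ have $n_A>n_B$ supporters. Write $n=n_A+n_B$ and $d=n_A-n_B$. The numbers of votes that the supporters cast are independent draws from an *individual vote distribution* $\pi$ on $\{0,1,2,\dots\}$, with mean $\mu$ and variance $0<\sigma^2<\infty$. In particular, $\mu>0$. Let $D$ be the number of votes for $A$ minus the number for $B$. The outcome is *correct* if $D>0$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm E[X;\mathcal E]$ for $\mathrm E[X\mathbf 1_{\mathcal E}]$. Asymptotic notation refers to a fixed $\pi$ and a fixed sequence of elections with $n\to\infty$.

We use the Central Limit Theorem in its basic form: a standardized sum of i.i.d. variables of finite, positive variance converges in distribution to a standard normal variable $G$. We also use the fact that convergence in distribution with bounded second moments implies convergence of means (Durrett 1991).

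## Comparison of Individual Vote Distributions

Let $\pi_1,\pi_2$ be individual vote distributions with means $\mu_1,\mu_2$ and finite, positive variances $\sigma_1^2,\sigma_2^2$. Let $D_1,D_2$ be the corresponding vote differences.

**Theorem 1** *Consider a sequence of elections with $n\to\infty$, $d\to\infty$, and $d=O(\sqrt n)$. If $\mu_1/\sigma_1>\mu_2/\sigma_2$, then $\Pr[D_1>0]>\Pr[D_2>0]$ for all sufficiently large $n$.*

This is the statement of Waggoner, Xia, and Conitzer, without their assumption of finite third moments.

**Proof:** Let $x=d/\sqrt n$. We will show that every individual vote distribution satisfies

$$\Pr[D>0]=\Phi(\mu x/\sigma)+o(x). \tag{1}$$

This suffices. Indeed, $x\le K$ for some constant $K$, so with $r_i=\mu_i/\sigma_i$ we have $\Phi(r_1x)-\Phi(r_2x)\ge (r_1-r_2)\,\varphi(r_1K)\,x$, a fixed positive multiple of $x$.

Pair each supporter of $B$ with a different supporter of $A$. Then $D=S+T$, where $S$ is the net vote of the $n_B$ pairs and $T$ is the number of votes cast by the $d$ unpaired supporters. The variable $S$ is symmetric about $0$ and independent of $T$.

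Let $Z$ be the net vote of one additional, independent pair, so that $\mathrm EZ=0$ and $\mathrm EZ^2=2\sigma^2$. Define

$$s=\sigma\sqrt{2(n_B+1)},\qquad U=\frac{S+Z}{s},\qquad h(y)=\mathrm E[U;\,U>y].$$

Then $s\sim\sigma\sqrt n$ and $\mathrm EU^2=1$, so $|h|\le1$. We need two facts about $h$.

**Lemma 1** *There is an integer-valued random variable $J$, independent of $S$ and with a distribution depending only on $\pi$, such that $\Pr[J=0]>0$ and, for every integer $k$,*

$$\Pr[S+J=k]=h(k/s)/s.$$

**Proof:** For each integer $j$, put

$$w_j=\mathrm E[Z;\,Z>j]=\mathrm E\big[Z(\mathbf 1_{Z>j}-\mathbf 1_{0>j})\big].$$

The quantity inside the last expectation equals $|Z|$ for $|Z|$ values of $j$ and is zero for the others. Hence $w_j\ge0$ and $\sum_j w_j=2\sigma^2$, and we may set $\Pr[J=j]=w_j/(2\sigma^2)$. Also $w_0>0$, since $Z$ is symmetric and not constant. Conditioning on $S$ gives

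$$\Pr[S+J=k]=\frac{\mathrm E[Z;\,S+Z>k]}{2\sigma^2}=\frac{\mathrm E[S+Z;\,S+Z>k]}{2\sigma^2(n_B+1)}=\frac{h(k/s)}{s}.$$

The middle equality holds because the $n_B+1$ summands of $S+Z$ are exchangeable. ■

**Lemma 2** *As $n\to\infty$, $h\to\varphi$ uniformly on $[0,\infty)$.*

**Proof:** The Central Limit Theorem and $\mathrm EU^2=1$ give $h(y)\to\mathrm E[G;\,G>y]=\varphi(y)$ for each $y$. On $[0,\infty)$, each $h$ is nonnegative and nonincreasing, while $\varphi$ is continuous and tends to $0$. Comparison on a finite grid therefore makes the convergence uniform. ■

We now prove (1). Let $q=\max_k\Pr[S=k]$ and $t=\lceil\mu d\rceil$. By Lemma 1, $\Pr[S=k]\Pr[J=0]\le\Pr[S+J=k]\le1/s$. Thus $q=O(1/\sqrt n)$, and any error of size $o(qd)$ is $o(x)$.

By symmetry, $\Pr[D>0]=\Pr[S<T]$ and $\Pr[S<0]=\frac12+O(q)$. Replacing the threshold $T$ by $t$ changes $\Pr[S<T]$ by at most $q\,\mathrm E|T-t|\le q(\sigma\sqrt d+1)$. Since $d\to\infty$, both errors are $o(qd)$, so

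$$\Pr[D>0]=\tfrac12+\Pr[0\le S<t]+o(x). \tag{2}$$

Shifting the window $\{0,\dots,t-1\}$ by $j$ removes $\min(|j|,t)$ points and adds the same number. Conditioning on $J$, we get

$$\big|\Pr[0\le S<t]-\Pr[0\le S+J<t]\big|\le qt\,\mathrm E\min(|J|/t,\,1)=o(x), \tag{3}$$

where the expectation tends to $0$ by bounded convergence.

Finally, $S+Z$ is an integer, so $h$ is constant on each interval $[k/s,(k+1)/s)$. The two lemmas give

$$\Pr[0\le S+J<t]=\int_0^{t/s}h(y)\,dy=\Phi(t/s)-\tfrac12+o(t/s). \tag{4}$$

Since $t/s=\mu x/\sigma+o(x)$ and $\Phi$ is Lipschitz, (2)–(4) yield (1). ■

**Discussion.** The factor $1/s$ in Lemma 1 is exact. An $o(1)$ error in $h$ therefore costs only $o(1/\sqrt n)$ for each of the $O(d)$ points in the window, which is precisely the accuracy required. The perturbation also removes any need to consider periodicity, which arises, for example, when everyone casts one or three votes.

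No difficulty has been moved into the Central Limit Theorem. In fact, Lemma 1 implies the case we used, by the fixed-point argument for zero biasing (Goldstein and Reinert 1997; Goldstein 2009). We include this optional argument for completeness.

Let $Y$ be independent and uniform on $[0,1)$. By Lemma 1, $(S+J+Y)/s$ has density $h$, and it differs from $U$ by a quantity tending to $0$ in probability. The variables $U$ are tight, so consider any subsequential limit $L$ in distribution. Since $h\le1$, $L$ has no atoms, and thus $h(y)\to g(y):=\mathrm E[L;\,L>y]$ for every $y$ along the subsequence. By bounded convergence, $g$ is the density of $L$. Hence $g(y)=\int_y^\infty ug(u)\,du$, so $g'(y)=-yg(y)$ and $g=\varphi$.

## Testing of Election Results

Waggoner, Xia, and Conitzer also use the Berry–Esseen theorem to study the statistic $\beta_\alpha=D/V^\alpha$ when $n_A=n_B$. Here $V$ is the total number of votes, and we set $\beta_\alpha=0$ if $V=0$. The Central Limit Theorem suffices for their Theorems 2–4 as well.

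Since $V/n\to\mu$ in probability, $\beta_{1/2}$ converges in distribution to $\sigma G/\sqrt\mu$. Write $\beta_\alpha=\beta_{1/2}V^{1/2-\alpha}$. For each $b>0$, it follows that $\Pr[\beta_\alpha\ge b]$ tends to $\frac12$ if $\alpha<\frac12$ and to $0$ if $\alpha>\frac12$. These limits give their Theorems 2 and 3. A sequence that converges in distribution is tight, so $\sup_n\Pr[\beta_{1/2}\ge b]\to0$ as $b\to\infty$, which gives their Theorem 4.

We do not reprove their Theorem 5, which needs a restriction. It asserts that $\inf_n\Pr[\beta_{1/2}\ge b]$ approaches $\frac12$ as $b\downarrow0$. For $n_A=n_B=1$, however, this probability is at most $\frac12\big(1-\sum_k\pi(k)^2\big)$ for every $b>0$.

## Future Work

Our proof does not say how large $n$ must be, whereas the Berry–Esseen approach gives explicit error bounds when third moments are finite. It would be useful to extract good numerical thresholds from Lemma 1. Another direction is to let the two groups of supporters have different vote distributions, in which case pairing no longer produces a symmetric sum.
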